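# A Short Proof of Exact Argument Reduction with a Fused-Multiply-Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boldo, Daumas and Li proved that one fused-multiply-add performs the first step of Cody & Waite argument reduction without error, using a constant two bits shorter than the working precision. We derive their theorem from two elementary estimates, with no analysis of the length of the quotient and no separate treatment of small quotients. The same argument covers their two companion theorems and includes underflow. It also shows that the constant may keep its last two bits.

**Index Terms.** Argument reduction, `fma`, exact subtraction, floating point arithmetic.

## I. Introduction

The evaluation of an elementary function usually starts by subtracting from the argument $x$ a multiple of a constant $C>0$, such as $\pi/2$ or $\ln 2$. Two floating point numbers (FPNs) $R\approx 1/C$ and $C_1\approx C$ are stored. The product $xR$ is rounded to $z=k2^{-N}$, where $k$ is an integer and $N$ is a fixed integer, and the reduced argument is

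$$u=x-zC_1. \tag{I.1}$$

Cody and Waite [1] keep $C_1$ so short that $zC_1$ is a FPN. With a fused-multiply-add (`fma`), only $u$ has to be a FPN, and $C_1$ can be much longer.

Libraries for the IA-64 architecture relied on this exactness [2], [3], and Li, Boldo and Daumas gave sufficient conditions for it [4]. Boldo, Daumas and Li [5] then obtained simpler conditions and checked them in Coq. Their main result is that, in precision $p$, the number $u$ is a FPN when $C_1$ is $1/R$ rounded to $p-2$ bits and is not a power of 2, under explicit bounds on $|xR|$ and $C_1$ [5, Theorem 5]. Their Theorems 4 and 8 treat constants of $p-q$ bits, $q\ge 2$, each with an additional restriction.

The proof in [5] is the simplest earlier one known to us. It uses a two-precision extension of Sterbenz's theorem [6], and so it must bound the ratio $x/(zC_1)$ and its reciprocal in terms of the bit length of $k$. This leads to the study of a homographic function and of quadratic polynomials. The case $k=\pm1$ needs a different argument, and some further cases are left to the Coq scripts.

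We bound the difference instead of the ratio. The observation that removes the cases is that, after scaling, the first power of 2 above $|x|$ is an integer larger than $|k|-1/2$, and hence is at least $|k|$. We obtain one theorem that contains all three theorems of [5], and we use no result of [4] or [5].

Section II gives an exactness criterion, and Section III deals with the computation of $z$. The main result is proved in Section IV. Section V applies the proof to correctly rounded constants, and Section VI concludes.

**Notation.** The radix is 2 and the working precision is $p\ge2$. The smallest positive FPN is a power of 2 denoted by $\lambda$. An $m$-bit FPN is a number $M2^e$, where $M$ and $e$ are integers, $|M|<2^m$ and $2^e\ge\lambda$. By default $m=p$. As in the statements of [5], overflow is not considered. We write $\circ_m$ for rounding to a nearest $m$-bit FPN, with any rule for ties, and $\circ=\circ_p$. The rounded subtraction is $\ominus$, and $\{a+bc\}_{\rm fma}=\circ(a+bc)$. "Multiple" means integer multiple. The definition of FPNs gives the following fact.

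**(F)** If $B$ is a power of 2, the $m$-bit FPNs with magnitude in $[B/2,B]$ are exactly the multiples of $\max(\lambda,2^{-m}B)$ with magnitude in that interval.

## II. An Exact Subtraction Theorem

A multiple of a power of 2 is a FPN if it is small enough. This standard principle underlies the theorems of Sterbenz [6] and Ferguson [7], and Ly [8] has recently used it for Payne–Hanek reduction. We need it in the following form, where $y$ may have any number of bits.

> **Theorem 1.** Assume
> - $x$ is a FPN and $B$ is a power of 2 with $B/2\le|x|<B$,
> - $y$ is a multiple of a power of 2, $g$, with $g\ge\lambda$,
> - $|x-y|\le 2^pg$ and $|x-y|\le B$.
>
> Then $x-y$ is a FPN.

*Proof.* By (F), $x$ is a multiple of $g'=\max(\lambda,2^{-p}B)$. The smaller of $g$ and $g'$ divides the other, so $x-y=M\min(g,g')$ with $M$ an integer. The two bounds give $|M|\le2^p$. Such a number is a FPN, since it is plus or minus a power of 2 when $|M|=2^p$. ∎

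## III. About the Computation of $z$

The number $z$ is obtained by adding and subtracting a large constant. This technique comes from Markstein [3], who credits Roothaan. The next statement is essentially [5, Theorem 3], with small values of $z$ allowed.

> **Theorem 2.** Assume
> - $x$, $R$ and $2^{-N}$ are FPNs,
> - $|xR|\le2^{p-N-2}-2^{-N}$,
> - $z=\{\sigma+xR\}_{\rm fma}\ominus\sigma$, where $\sigma=3\cdot2^{p-N-2}$.
>
> Then $z=k2^{-N}$ for an integer $k$ with $|k|\le2^{p-2}$, and $|xR-z|\le2^{-N-1}$.

*Proof.* Both $\sigma$ and $\sigma+xR$ lie in $[2^{p-N-1},2^{p-N}]$. By (F), the FPNs of this interval are the multiples of $2^{-N}$, and $\sigma$ is one of them. The `fma` therefore returns $\sigma+k2^{-N}$, where $k$ is an integer nearest to $2^NxR$. As $|k|\le2^{p-2}$, the number $k2^{-N}$ is a FPN and the subtraction is exact. ∎

## IV. Main Results

We first give the argument and then collect its hypotheses in Theorem 3. Let $x$ be a FPN, $R>0$, $0\le q\le p-2$ and $C_1=\circ_{p-q}(1/R)$. Suppose that $1/R$ has not been rounded *up* to a power of 2, and that

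$$C_1\ge2^{p-q+\max(-1,N-1)}\lambda .$$

Let $z=k2^{-N}$, where $k$ is an integer, $|k|\le2^p$ and $|xR-z|\le2^{-N-1}$. If $k=0$ then $u=x$. Otherwise, changing the signs of $x$ and $z$ if needed, we take $k\ge1$.

We begin by scaling. Define the integer $E$ by $2^E\le C_1<2^{E+1}$, and put

$$\varepsilon=2^{1+q-p},\qquad h=2^{E-N},\qquad X=\frac xh,\qquad c=\frac{C_1}{2^E},\qquad D=\frac1{2^ER},$$

so that $u=h(X-kc)$. The lower bound on $C_1$ is a power of 2, so it also holds for $2^E$. This gives $2^E\varepsilon\ge\lambda$ and $h\varepsilon\ge\lambda$.

By (F), the $(p-q)$-bit FPNs in $[2^E,2^{E+1}]$ are the multiples of $2^E\varepsilon$. The number $1/R$ lies in $[2^E,2^{E+1})$: a larger value would round to at least $2^{E+1}$, and a smaller one would have been rounded up to $C_1=2^E$. Hence $c$ is a multiple of $\varepsilon$, and

$$1\le D<2,\qquad c\le2-\varepsilon,\qquad|D-c|\le\frac\varepsilon2,\qquad|X-kD|\le\frac D2. \tag{IV.1}$$

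The last inequality is $|xR-z|\le2^{-N-1}$ multiplied by $2^ND$. It shows that $X>0$.

Let $b$ be the power of 2 with $b/2\le X<b$. We apply Theorem 1 with $y=zC_1=hkc$, $g=h\varepsilon$ and $B=hb$. It remains to check two conditions:

$$|X-kc|\le2^p\varepsilon, \tag{IV.2}$$

$$|X-kc|\le b. \tag{IV.3}$$

*a) Condition (IV.2).* Since $k\le2^p$ and $2^{p-1}\varepsilon=2^q\ge1$,

$$|X-kc|\le\frac D2+k|D-c|\le1+2^{p-1}\varepsilon\le2^p\varepsilon.$$

*b) Condition (IV.3).* We have $b>X\ge(k-\frac12)D\ge k-\frac12$. A power of 2 larger than $\frac12$ is an integer, so $b\ge k$. We also have $X\ge(k-\frac12)D\ge kD/2$ and $2c-D=c+(c-D)\le2$. Therefore

$$kc-X\le k\Big(c-\frac D2\Big)\le k\le b.$$

In the other direction, $X-kc<X<b$.

This completes the proof of the following theorem.

> **Theorem 3.** Assume
> - $x$ is a $p$-bit FPN and $R$ is a positive real number,
> - $0\le q\le p-2$ and $C_1=\circ_{p-q}(1/R)$,
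> - $C_1$ is not a power of 2 larger than $1/R$,
> - $C_1\ge2^{p-q+\max(-1,N-1)}\lambda$,
> - $z=k2^{-N}$ for an integer $k$ with $|k|\le2^p$,
> - $|xR-z|\le2^{-N-1}$.
>
> Then $x-zC_1$ is a $p$-bit FPN.

Theorem 2 supplies the last two hypotheses. We thus obtain the statement about the algorithm as it is run.

> **Theorem 4.** Assume
> - $x$, $R$ and $2^{-N}$ are $p$-bit FPNs and $R>0$,
> - $0\le q\le p-2$ and $C_1=\circ_{p-q}(1/R)$,
> - $C_1$ is not a power of 2 larger than $1/R$,
> - $C_1\ge2^{p-q+\max(-1,N-1)}\lambda$,
> - $z=\{3\cdot2^{p-N-2}+xR\}_{\rm fma}\ominus3\cdot2^{p-N-2}$,
> - $|xR|\le2^{p-N-2}-2^{-N}$.
>
> Then $x-zC_1$ is a $p$-bit FPN, and one `fma` computes it exactly.

The three theorems of [5] on the first reduction step are special cases. Each of them assumes that $p>3$, that $R$ is a positive normal FPN, and that $C_1$ is not a power of 2 at all. Their other hypotheses compare with ours as follows.

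- [5, Theorem 5] is Theorem 4 with $q=2$ and the stronger bound $C_1\ge2^{p+\max(-1,N)}\lambda$.
- [5, Theorem 4] is Theorem 3 with $q\ge2$, the stronger bound $C_1\ge2^{p-q+\max(1,N-1)}\lambda$, and $|k|$ restricted to $\ell$-bit integers greater than $2^{\ell-1}$, where $q\le\ell\le p-1$.
- [5, Theorem 8] is Theorem 4 with $q\ge2$, the same stronger bound $C_1\ge2^{p-q+\max(1,N-1)}\lambda$, and the additional condition $RC_1\le1$.

The hypothesis on powers of 2 cannot be dropped. In any IEEE binary format, take $q=2$, $N=0$, $R=(1+2^{1-p})/2$ and $x=1-2^{-p}$. Then $2-2^{2-p}<1/R<2$, so $C_1=2$. Also $1/2<xR<1$, so $z=1$. The difference $x-zC_1=-(1+2^{-p})$ needs $p+1$ bits.

## V. Getting a More Accurate Constant

The conclusion of [5] leaves the last two bits of $C_1$ for future work. Theorem 4 already recovers them, since it allows $q=0$. One may also prefer to round $C$ itself rather than $1/R$. On the same range of arguments this works too, even near a power of 2. Nothing in Section IV depends on this section.

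> **Theorem 5.** Assume
> - $C$ is a real number with $2^{p-1+\max(0,N)}\lambda\le C\le2^{-p}/\lambda$,
> - $R=\circ(1/C)$ and $C_1=\circ(C)$,
> - $x$, $N$ and $z$ satisfy the hypotheses of Theorem 2.
>
> Then $x-zC_1$ is a $p$-bit FPN.

*Proof.* Now define $E$ by $2^E\le C<2^{E+1}$. Keep the other notation of Section IV, with $q=0$ and $1\le k\le2^{p-2}$. Theorem 2 again gives $|X-kD|\le D/2$.

Put $\gamma=C/2^E\in[1,2)$ and $r=2^ER=1/D$. The bounds on $C$ give $h\varepsilon\ge\lambda$. With (F), they also show that $c$ is a multiple of $\varepsilon$ nearest to $\gamma$, and that $r$ is a multiple of $\varepsilon/2$ nearest to $1/\gamma$. In particular, $c$ and $D$ lie in $[1,2]$. As before, it suffices to prove (IV.2) and (IV.3).

We have $|D-\gamma|=D\gamma\,|r-1/\gamma|\le\varepsilon$, and so $|D-c|\le3\varepsilon/2$. Condition (IV.2) follows:

$$|X-kc|\le1+2^{p-2}\cdot\frac{3\varepsilon}2=\frac74<2=2^p\varepsilon.$$

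Paragraph b) of Section IV proves (IV.3) once we know that $2c-D\le2$. If $\gamma=1$, then $c=D=1$ and this is clear. Otherwise $(\gamma-1)(2-\gamma)>0$, which means $1/\gamma<(3-\gamma)/2$. Hence

$$r\le\frac1\gamma+\frac\varepsilon4<\frac{3-\gamma}2+\frac\varepsilon4\le\frac{3-c}2+\frac\varepsilon2.$$

Both $r$ and $(3-c)/2$ are multiples of $\varepsilon/2$, so $r\le(3-c)/2$. Then $2(c-1)r\le(c-1)(3-c)\le1$, that is, $2c-2\le D$. ∎

## VI. Conclusions

The first reduction step is exact because $x-zC_1$ is a multiple of the smaller of two powers of 2, one attached to $x$ and the other to $zC_1$, and is at most $2^p$ times each of them in magnitude. Both bounds take a few lines and hold uniformly in the quotient. They yield the three exactness theorems of [5] under weaker hypotheses, and they allow a constant of full precision.

Unlike the proofs of [5], ours have not been checked by a proof assistant. We have also not addressed the second reduction step [5, Theorem 6], which is stated for a $(p-2)$-bit constant $C_1$. Its use with a longer constant would need a separate justification.
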